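\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Products of Wigner matrices and the birthday problem]
{Characteristic polynomials of products of Wigner matrices: a proof by the birthday problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Averaged characteristic polynomials, matrix products, random mappings, birthday problem.}

\begin{abstract}
Akemann, G\"otze and Neuschel evaluated three averages of characteristic polynomials for products of $M$ independent $N\times N$ matrices, each having independent centred entries of equal finite variance. We give a short proof of their formulae. The averages do not change when every row is replaced by a suitably scaled random coordinate vector with a random sign. After this replacement the hermitised products are diagonal, and the coefficients are given by the probability that $r$ people have different birthdays. The rows have to be independent, but the entries within a row need only be uncorrelated. We also recover their limit for the rescaled zeros, as $M\to\infty$ with $N$ fixed and the geometric mean of the variances tending to a positive limit, from the intermediate value theorem.
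\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}

Most universality statements in random matrix theory concern the limit of large dimension. Some averages of characteristic polynomials, however, are universal in every dimension. Forrester and Gamburd \cite[Prop.~12]{FG} showed that the average characteristic polynomial of $X^*X$ is a Laguerre polynomial whenever the entries of $X$ are independent and centred, with equal variance. Akemann, G\"otze and Neuschel \cite{AGN} found the corresponding formulae for products of such matrices. As in their paper we call these \emph{Wigner matrices}; no symmetry is imposed.

An average that is the same for a whole class of distributions may be computed for any convenient member of the class. In this note we enlarge the class of Wigner matrices until it contains a member whose hermitised products are diagonal. The formulae of \cite{AGN} can then be read off.

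Let $X_1,\ldots,X_M$ be real or complex random matrices of size $N\times N$, and let $\sigma_1,\ldots,\sigma_M>0$. Our assumption is the following.
\begin{itemize}
\item[(R)] The $MN$ rows of $X_1,\ldots,X_M$ are independent, and each row $v=(v_1,\ldots,v_N)$ of $X_k$ satisfies $\E[v_j]=0$ and $\E[v_j\overline{v_l}]=\sigma_k^2\delta_{j,l}$ for all $j,l$.
\end{itemize}
Independent Wigner matrices with variances $\sigma_k^2$, which are the setting of \cite{AGN}, satisfy (R). We write
\[
Y=X_1\cdots X_M,\qquad \tau_M=\sigma_1\cdots\sigma_M,\qquad (N)_r=N(N-1)\cdots(N-r+1),
\]
with $(N)_0=1$. For complex Gaussian factors of unit variance, the average characteristic polynomial of $Y^*Y$ is the polynomial found in \cite{AIK},
\begin{equation}\label{p}
p_N^{(M)}(x)=\sum_{r=0}^N(-1)^r\binom Nr (N)_r^M\,x^{N-r}
=(-1)^N(N!)^M\sum_{n=0}^N\binom Nn\frac{(-x)^n}{(n!)^M}\,.
\end{equation}
The first result is \cite[Theorem 1.1]{AGN}, under the weaker assumption (R).

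\begin{theorem}\label{one}
If $X_1,\ldots,X_M$ satisfy {\rm(R)}, then for all $x\in\mathbb C$
\begin{align}
\E\det[xI_N-Y^*Y]&=\tau_M^{2N}\,p_N^{(M)}(x/\tau_M^2),\label{herm}\\
\E\det[xI_N-(X_1^*X_1)\cdots(X_M^*X_M)]&=\tau_M^{2N}\,p_N^{(M)}(x/\tau_M^2).\label{mixed}
\end{align}
\end{theorem}

The second result concerns the characteristic polynomial of $Y$ itself. For Wigner matrices it is \cite[Theorem 1.2]{AGN}.

\begin{theorem}\label{two}
If $X_1,\ldots,X_M$ satisfy {\rm(R)}, then for all $z,w\in\mathbb C$
\begin{equation}\label{kernel}
\E\big[\det[zI_N-Y]\det[wI_N-Y^*]\big]=\sum_{r=0}^N (N)_r^M\,\tau_M^{2r}\,(zw)^{N-r}.
\end{equation}
\end{theorem}

Putting $n=N-r$ turns the right-hand side into $\tau_M^{2N}h_N^{(M)}K_{N+1}^{(M)}(z/\tau_M,w/\tau_M)$, the form used in \cite{AGN}. Here $h_n^{(M)}=\pi(n!)^M$, and $K_{N+1}^{(M)}(z,w)=\sum_{n=0}^N(zw)^n/h_n^{(M)}$ is the kernel for products of complex Ginibre matrices \cite{AB}.

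The proof in \cite{AGN} computes the covariance of two minors from a double sum over permutations. It then applies the Cauchy--Binet formula repeatedly and evaluates the resulting sums over $2M$ index sets. Another route to Theorem \ref{one} is to repeat, for each factor, the calculation with differential operators by which Marcus, Spielman and Srivastava average over sums of independent rank-one matrices, see \cite[Theorem 4.1]{MSS2} and \cite[Lemma 4.2]{MSS3}. Neither calculation is needed here. Multiplication of matrices becomes composition of maps, and the determinants to be evaluated are those of diagonal matrices for Theorem \ref{one} and of signed permutation matrices for Theorem \ref{two}.

The replacement step has several precedents. It is remarked in \cite{AGN} that higher moments play no role because each $X_k$ and each $X_k^*$ occurs only once. Lemma \ref{rows} applies that remark to whole rows, and for sums of rank-one matrices the dependence on covariances alone is part of \cite[Theorem 4.1]{MSS2}. The idea of passing to a discrete signed model appears in the quadrature theorems of \cite{MSSff}, where Haar orthogonal matrices are replaced by signed permutation matrices. Our model is also a familiar object. Up to transposition it is the CountSketch matrix \cite{CCF}, and the compositions of maps behind it describe ancestry in the Wright--Fisher model \cite{Kingman}. What we add is the observation that this model computes all three averages above, which we have not found in the literature.

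Finally, \cite[Theorem 1.3]{AGN} describes the zeros of \eqref{herm} on the scale of Lyapunov exponents.

\begin{theorem}\label{zeros}
Let $N$ be fixed, and suppose that $\tau_M^{1/M}\to\sigma\in(0,\infty)$ as $M\to\infty$. For all large $M$ the polynomial \eqref{herm} has $N$ positive zeros $z_1^{(M)}<\cdots<z_N^{(M)}$, and
\begin{equation}\label{limit}
\lim_{M\to\infty}\frac1{2M}\log z_j^{(M)}=\frac12\big(\log j+\log\sigma^2\big),\qquad j=1,\ldots,N.
\end{equation}
\end{theorem}

In \cite{AGN} this is deduced from two uniform asymptotic expansions in the complex plane, which also give finer information than \eqref{limit}. After rescaling, the limit is also a case of the law of large numbers of Fujie and Ueda \cite[Theorem 3.2 and Example 3.6]{FU}, whose proof uses the fact that finite free multiplicative convolution preserves non-negativity of the zeros. We keep the observation of \cite{AGN} that a single term of \eqref{p} dominates, but use it only to find the sign at $2N$ real points. The zeros are known to be non-negative for every $M$ \cite{Neuschel}; our argument does not rely on this.

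%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finite-$N$ identities from random mappings:\\ Proof of Theorems \ref{one} and \ref{two}}

Multiplying one matrix $X_k$ by $c>0$, and replacing $(x,z,w)$ by $(c^2x,cz,cw)$, multiplies both sides of \eqref{herm}--\eqref{kernel} by $c^{2N}$. We may therefore assume that $\sigma_k^2=1/N$ for all $k$. Let
\[
b_r=\frac{(N)_r}{N^r}
\]
be the probability that $r$ independent uniform elements of $[N]=\{1,\ldots,N\}$ are distinct, as in the birthday problem. The right-hand sides in Theorems \ref{one} and \ref{two} are then, respectively,
\begin{equation}\label{targets}
\sum_{r=0}^N(-1)^r\binom Nr b_r^M\,x^{N-r}
\qquad\text{and}\qquad
\sum_{r=0}^N b_r^M\,(zw)^{N-r}.
\end{equation}

\begin{lemma}\label{rows}
Each of the averages in \eqref{herm}--\eqref{kernel} exists, and it has the same value for all distributions that satisfy {\rm(R)} with given $\sigma_1,\ldots,\sigma_M$.
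\end{lemma}

\begin{proof}
For fixed matrices $A,B,C$, the function $\det[C+AXB]$ is affine in each row $v$ of $X$. Indeed, $C+AXB=D+avB$, where the matrix $D$ and the column $a$ do not depend on $v$, and
\[
\det[D+avB]=\det D+vB\adj(D)\,a .
\]
By transposition, the function is also affine in each column of $X$.

Now regard the entries of $X_k$ and of $X_k^*$ as separate variables. In each expression being averaged, each of these $2M$ matrices occurs exactly once. The expression is thus a polynomial that is affine in each row of $X_k$ and in each column of $X_k^*$. In other words, each monomial contains at most one entry and at most one conjugated entry from any row $v$. Since the rows are independent, the monomial is integrable, and its expectation is a product of factors $\E[v_j]$, $\E[\overline{v_l}]$ and $\E[v_j\overline{v_l}]$. These are prescribed by (R).
\end{proof}

It therefore suffices to treat one distribution. Take uniformly random maps $f_k\colon[N]\to[N]$ and uniformly random signs $\varepsilon_k(i)=\pm1$, for $1\le k\le M$ and $i\in[N]$, all independent. With $e_1,\ldots,e_N$ the standard row vectors, let the $i$th row of $X_k$ be
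\[
e_iX_k=\varepsilon_k(i)\,e_{f_k(i)} .
\]
These rows are independent and centred, with $\E[v_j\overline{v_l}]=\delta_{j,l}/N$, so (R) holds. The product has the same form,
\[
e_iY=\varepsilon(i)\,e_{f(i)},\qquad f=f_M\circ\cdots\circ f_1,
\]
where $\varepsilon(i)$ is $\varepsilon_1(i)$ times one sign from each of $X_2,\ldots,X_M$. Since every row has a single non-zero entry, equal to $\pm1$, we have
\begin{equation}\label{diagonal}
Y^*Y=\diag\big(|f^{-1}(j)|\big)_{j=1}^N,\qquad
X_k^*X_k=\diag\big(|f_k^{-1}(j)|\big)_{j=1}^N .
\end{equation}
Moreover, if $r$ points are still distinct after $f_1,\ldots,f_{k-1}$ have been applied, then $f_k$ keeps them distinct with conditional probability $b_r$. Hence
\begin{equation}\label{birthday}
\Prob(f\text{ is injective on }S)=b_{|S|}^M\qquad\text{for every }S\subseteq[N].
\end{equation}

\begin{proof}[Proof of Theorem \ref{one}]
By \eqref{diagonal},
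\[
\det[xI_N-Y^*Y]=\prod_{j=1}^N\big(x-|f^{-1}(j)|\big)
=\sum_{S:\ f\text{ injective on }S}(-1)^{|S|}x^{N-|S|},
\]
because multiplying out amounts to choosing at most one point from each fibre of $f$. Taking expectations and using \eqref{birthday} gives the first sum in \eqref{targets}. This proves \eqref{herm}.

The product in \eqref{mixed} is diagonal as well. As the maps $f_k$ are independent, its average characteristic polynomial is
\[
\sum_{T\subseteq[N]}(-1)^{|T|}x^{N-|T|}\prod_{k=1}^M\E\prod_{j\in T}|f_k^{-1}(j)| .
\]
For $|T|=r$, the innermost product counts the tuples $(i_j)_{j\in T}$ with $f_k(i_j)=j$ for all $j\in T$. Only the $(N)_r$ tuples with distinct entries can qualify, and each does so with probability $N^{-r}$. Each of the $M$ expectations thus equals $b_r$, which proves \eqref{mixed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Let $Y_S$ be the principal submatrix of $Y$ indexed by $S$, with $\det Y_\emptyset=1$. Then
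\[
\det[zI_N-Y]=\sum_{S\subseteq[N]}(-1)^{|S|}z^{N-|S|}\det Y_S ,
\]
and since $Y$ is real, $\det[wI_N-Y^*]$ is the same polynomial in $w$. If $f(S)\ne S$, then $Y_S$ has a zero column. If $f(S)=S$, it is a signed permutation matrix with determinant $\sgn(f|_S)\prod_{i\in S}\varepsilon(i)$. Because of the factors $\varepsilon_1(i)$, the signs $\varepsilon(i)$ are independent and uniform given $f$. So distinct principal minors are orthogonal, and
\[
\E\big[\det[zI_N-Y]\det[wI_N-Y^*]\big]=\sum_{S\subseteq[N]}(zw)^{N-|S|}\,\Prob(f(S)=S).
\]
Fix $S$ with $|S|=r$. Relabelling the values of $f_M$ does not change the law of $f$, so all $r$-element sets are equally likely to be $f(S)$. By \eqref{birthday}, $\Prob(f(S)=S)=b_r^M/\binom Nr$, and we obtain the second sum in \eqref{targets}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Large-$M$ behaviour of the zeros: Proof of Theorem \ref{zeros}}

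By \eqref{p}, the value $p_N^{(M)}(y^M)$ is $(-1)^N(N!)^M$ times
\begin{equation}\label{sum}
\sum_{n=0}^N(-1)^n\binom Nn\left(\frac{y^n}{n!}\right)^M .
\end{equation}
Fix $0<\delta<1/2$ and $j\in[N]$. The ratio of $y^n/n!$ to its predecessor is $y/n$. Hence $y^n/n!$ has its unique maximum at $n=j-1$ when $y=j-\delta$, and at $n=j$ when $y=j+\delta$. As $M\to\infty$, the corresponding term dominates the other $N$ terms of \eqref{sum}. For large $M$ the sum therefore has opposite signs at $j-\delta$ and $j+\delta$.

By the intermediate value theorem, for all large $M$ the polynomial $p_N^{(M)}$ has a zero in each of the $N$ disjoint intervals $\big((j-\delta)^M,(j+\delta)^M\big)$. It has degree $N$, so these are all its zeros. The zeros of \eqref{herm} are thus positive and simple, and they satisfy
\[
\frac12\log(j-\delta)<\frac1{2M}\log z_j^{(M)}-\frac1M\log\tau_M<\frac12\log(j+\delta).
\]
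Letting $M\to\infty$ and then $\delta\to0$ gives \eqref{limit}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
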